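\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Price of Context-Specific Independence: a one-bit threshold for labeled directed acyclic graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A labeled directed acyclic graph (LDAG) can tie two conditional distributions together only through a chain of context-specific independencies, whereas a decision graph can tie them freely. We ask what this restriction costs when an arbitrary distribution of $d$ binary variables is approximated with few free parameters. We show that for each $\varepsilon>1$, every distribution lies within $\varepsilon$ bits of Kullback--Leibler divergence from an LDAG with $O(d^{3/2})$ parameters. This error is the total for the whole network, and the exponent $3/2$ is optimal even for decision graphs. The construction reorders only the first $\lceil d^{2/3}\rceil$ variables. When the order is prescribed outside an initial block of size $o(d)$, one bit is the exact threshold: every $\varepsilon<1$ requires $2^{\Omega(d)}$ parameters. Even with an unrestricted order, the number of parameters must grow doubly exponentially in $1/\varepsilon$ until it is exponential in $d$.
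\end{abstract}

\section{Introduction}

The number of parameters in a Bayesian network can be reduced by letting several parent configurations of a node share one conditional distribution. Tree-structured conditional probability tables, or CPT-trees, do this through successive splits (\citet{BFGK}). Decision graphs and staged trees allow any grouping of the configurations (\citet{CHM,SA,Leonelli}). \citet{PNKC} proposed labeled directed acyclic graphs as a middle course, in which a grouping is allowed exactly when it is generated by context-specific independence (CSI) statements. LDAGs have since been used in exact structure learning and in causal inference (\citet{HPKC,THK}), and their place in a chain of inclusions between DAGs and staged trees is known (\citet{DS}).

Inclusions do not tell us how far apart the model classes are. Here we ask how much fit is lost, for a given number of free parameters, by insisting that every grouping has a CSI interpretation. We measure the loss by the worst-case Kullback--Leibler (KL) divergence. This criterion has been studied for exponential families and neural networks, where the bounds surveyed by \citet{MRA} decrease only logarithmically with the number of parameters. Context-specific simplification of a given network was considered by \citet{Poole}. We know of no corresponding worst-case analysis of LDAGs.

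One might expect the loss to grow with the number $d$ of variables, since the restriction applies at every node. We show that for binary variables it does not. With $O(d^{3/2})$ parameters, which decision graphs also need for any bounded error, LDAGs come within any fixed error above one bit (Theorem \ref{thm:upper}). CPT-trees of the same size can lose a number of bits proportional to $d$. We also show that the last bit cannot be recovered when the order of the variables is prescribed, even if a small initial block is left free. With a free block of size $\lceil d^{2/3}\rceil$, the required number of parameters jumps at one bit from $\Theta(d^{3/2})$ to $2^{\Theta(d)}$ (Theorem \ref{thm:threshold}). For a completely free order we prove an exponential separation from decision graphs (Theorem \ref{thm:free}), but we do not determine the threshold.

The article is organized as follows. Section 2 formulates the problem (\ref{sec:prelim}) and treats decision graphs and CPT-trees (\ref{sec:others}). Section 3 constructs the approximating LDAGs, and Section 4 proves the lower bounds. The last section discusses the results and the remaining questions.

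\section{Approximation by networks with local structure}

\subsection{Preliminaries and formulation of the problem}\label{sec:prelim}

An example shows what is at stake. Let a node have $m$ independent, uniformly distributed binary parents. Let $C\subset\{0,1\}^m$ be a shortened Hamming code, so that its words are at distance at least three from each other and make up a fraction of order $1/m$ of all configurations. Suppose that the node equals $0$ on $C$ and is a fair coin elsewhere. A decision graph represents this with two parameters. An LDAG must either give a codeword its own parameter or group it with a neighboring configuration, where the distribution is different. With few parameters it therefore loses at least a constant times $1/m$ bits. Since $\sum 1/m$ diverges, a bounded total loss cannot be obtained by treating the worst case of each node separately.

We now fix the notation. The variables $X_j$, $j\in V=\{1,\ldots,d\}$, are binary with joint distribution $P$. For $T\subseteq V$ and $x\in\{0,1\}^T$ we write $P(x)=P(X_T=x)$. We regard $\{0,1\}^T$ as the cube graph, in which $x$ is adjacent to each configuration $x^i$ obtained by flipping a coordinate $i\in T$. We write $\log$ for the binary logarithm and $\ln$ for the natural one. Entropy $H$, mutual information $I$ and divergence $D$ are measured in bits.

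\begin{definition}\textit{Partition network}\\
A partition network $G$ is a DAG on $V$, with parent sets $\Pi_j$, together with a partition $\mathcal S_j$ of $\{0,1\}^{\Pi_j}$ for each $j$. Its model consists of the distributions $Q(x)=\prod_j Q(x_j\mid x_{\Pi_j})$ in which $Q(\cdot\mid x_{\Pi_j})$ depends only on the class of $x_{\Pi_j}$. Its number of free parameters is $\dim G=\sum_j|\mathcal S_j|$, and $D(P\|G)$ is the minimum of $D(P\|Q)$ over the model.
\end{definition}

Decision graphs yield all partition networks. For CPT-trees every class is a subcube. In an LDAG, an edge $(i,j)$ carries a label, which is a set of configurations of $\Pi_j\setminus\{i\}$ under which $X_j$ does not depend on $X_i$ (\citet{PNKC}). Each such configuration specifies an edge of the cube $\{0,1\}^{\Pi_j}$ in direction $i$, and the classes of $\mathcal S_j$ are the connected components formed by these cube edges. Conversely, any partition into connected sets is obtained by labeling all cube edges that lie within a class. Thus
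\begin{center}
\emph{LDAGs are the partition networks in which every class is connected.}
\end{center}
The labeling just described is maximal in the sense of \citet{PNKC}. Deleting the DAG edges whose labels contain all configurations makes it regular, without changing the model or its dimension.

The order of the variables is often dictated by time or causality, apart from some baseline variables. The next definition covers this situation as well as the two extremes.

\begin{definition}\textit{Ordered LDAG and parameter requirement}\\
An LDAG is $b$-ordered if each edge $(i,j)$ satisfies $i<j$ or $\max(i,j)\le b$. We let $K_b(d,\varepsilon)$ be the least $K$ such that, for every $P$ on $\{0,1\}^d$, some $b$-ordered LDAG $G$ has $\dim G\le K$ and $D(P\|G)\le\varepsilon$.
\end{definition}

For $b=0$ the order is fully prescribed, and for $b=d$ all LDAGs are allowed. Full tables give $K_b(d,\varepsilon)<2^d$.

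Given a topological order, we may enlarge each parent set to the set of all predecessors and extend the classes accordingly. This preserves the model, the number of classes, and the properties of being connected or a subcube. We always do so. For a node $j$ with predecessor set $T$, put
\[
v_x=\bigl(P(X_T=x,X_j=0),\,P(X_T=x,X_j=1)\bigr),\qquad x\in\{0,1\}^T .
\]
For a nonnegative vector $v=(v^0,v^1)$ let $|v|=v^0+v^1$. The cost of giving it the parameter $\theta\in[0,1]$ is
\[
c(v,\theta)=|v|\,D\bigl(v^1/|v|\,\big\|\,\theta\bigr),\qquad c(0,\theta)=0,
\]
where the divergence is between Bernoulli distributions. The chain rule gives
\begin{equation}\label{eq:chain}
D(P\|G)=\sum_{j}\ell_j(\mathcal S_j),\qquad
\ell_j(\mathcal S)=\sum_{S\in\mathcal S}\min_\theta\sum_{x\in S}c(v_x,\theta).
\end{equation}

Let $\varphi(s,t)=(s+t)\log(s+t)-s\log s-t\log t$ for $s,t\ge0$. This function is continuous, nonnegative, concave and homogeneous of degree one, and hence superadditive. We define the cost of merging two vectors by
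\[
J(u,v)=\varphi(u+v)-\varphi(u)-\varphi(v)\ge0 .
\]
Expanding the logarithms gives the identities
\begin{align}
c(u,\theta)+c(v,\theta)&=J(u,v)+c(u+v,\theta),\label{eq:merge}\\
J(u,v)&=\varphi(|u|,|v|)-\varphi(u^0,v^0)-\varphi(u^1,v^1).\label{eq:swap}
\end{align}
If $M$ is a family of disjoint pairs, each contained in a class of $\mathcal S$, then (\ref{eq:merge}) implies
\begin{equation}\label{eq:pairs}
\ell_j(\mathcal S)\ge\sum_{\{x,y\}\in M}J(v_x,v_y).
\end{equation}
We use Pinsker's inequality in the form $D(p\|\theta)\ge2(p-\theta)^2$. The standard facts about codes used below can be found in \citet{MS}.

\subsection{Properties of decision graphs and CPT-trees}\label{sec:others}

Without the connectivity restriction, choosing $k$ classes for a node is the problem of quantizing a binary-input channel. Its worst-case loss is known to be of order $k^{-2}$ (\citet{Tal,KT}; see also \citet{Tang}). We need an explicit quantizer, and use the familiar arcsine grid
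\[
\Theta_k=\bigl\{\sin^2\bigl((2a-1)\pi/(4k)\bigr):a=1,\ldots,k\bigr\}.
\]
For each vector $v$ we can fix $q(v)\in\Theta_k$ such that
\begin{equation}\label{eq:grid}
c(v,q(v))\le15|v|/k^2,\qquad\text{while}\qquad c(v,\theta)\le|v|\log(4k^2)\ \text{ for all }\theta\in\Theta_k .
\end{equation}
To see this, write $p=v^1/|v|=\sin^2\alpha$ and choose a grid point $\theta=\sin^2\alpha'$ with $|\alpha-\alpha'|\le\pi/(4k)$. Since $\sin2\alpha'\ge\sin(\pi/(4k))$, we have $\sin(\alpha+\alpha')\le2\sin2\alpha'$. Therefore
\[
D(p\|\theta)\ln2\le\frac{(p-\theta)^2}{\theta(1-\theta)}
=\frac{4\sin^2(\alpha-\alpha')\sin^2(\alpha+\alpha')}{\sin^22\alpha'}\le\frac{\pi^2}{k^2}.
\]
The second bound holds because $\min(\theta,1-\theta)\ge1/(4k^2)$ on the grid.

The single-node rate extends to whole networks as follows.

\begin{theorem}\label{thm:graphs}
For every $P$ and $k\ge1$, some partition network has $\dim G\le kd$ and $D(P\|G)\le15d/k^2$. Conversely, there is a $P$ such that every partition network with $\dim G=K\le d^2/32$ has $D(P\|G)\ge2^{-14}d^3/K^2$.
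\end{theorem}

\begin{proof}
For the first claim, group the configurations at each node by the value of $q(v_x)$.

For the second, take $P(x)=\int_0^1p^{\sum x_i}(1-p)^{d-\sum x_i}\,dp$. In any order, the conditional probability that the $j$th variable equals $1$ is uniformly distributed on $\{1/(j+1),\ldots,j/(j+1)\}$. Put $h=4K/d$. At least $d/4$ of the positions $j>d/2$ have at most $h$ classes, and $h\le j/4$ at these positions. At such a position, at most $(j+1)/8+h\le j/2$ of the $j$ values lie within $1/(16h)$ of a class parameter. By Pinsker's inequality the loss there is at least $1/(256h^2)$. Summing over these positions proves the claim.
\end{proof}

For CPT-trees, a standard argument based on limited independence gives a very different answer.

\begin{theorem}\label{thm:trees}
There is a $P$ such that every network of CPT-trees with $\dim G\le2^{d/11}$ has $D(P\|G)\ge(1/2-o(1))d$.
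\end{theorem}

\begin{proof}
By the Gilbert--Varshamov bound, for large $d$ there is a linear code of length $d$, dimension $\lfloor d/2\rfloor$ and minimum distance greater than $s=\lfloor d/10\rfloor$. Let $P$ be uniform on its dual. Any $s$ variables are then independent and uniform, and in any order $\lfloor d/2\rfloor$ variables are determined by their predecessors. Such a variable is a fair coin conditionally on any subcube that fixes fewer than $s$ predecessors. The other classes have total probability at most $2^{d/11-s}=o(1)$. Hence each of these variables has loss $1-o(1)$.
\end{proof}

\section{Approximation within one bit by randomized labeling}

Our construction first lays out a sparse connected set for each grid value. Nearly every configuration then reaches one of these sets through a neighbor, which must accept the same parameter. If many configurations ask a neighbor for the same value, they can share its cost. If the request is unusual, the two configurations pay the full cost of merging. We arrange that each cube edge is paid for in full at most once, and we charge both kinds of cost to a quantity that telescopes over the nodes.

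\begin{definition}\textit{Potential of a variable}\\
For $i\in T\subseteq V$ and $0<\lambda\le1$, the potential of $i$ in $T$ is
\[
\Psi_\lambda(i,T)=\sum_{x\in\{0,1\}^T}\Bigl[\tfrac12\varphi\bigl(P(x),P(x^i)\bigr)+\varphi\bigl(P(x),\lambda P(x^i)\bigr)\Bigr].
\]
\end{definition}

The first terms sum to $H(X_i\mid X_{T\setminus\{i\}})$. By superadditivity,
\begin{equation}\label{eq:potential}
0\le\Psi_\lambda(i,T)-H(X_i\mid X_{T\setminus\{i\}})\le\varphi(1,\lambda),
\end{equation}
and $\varphi(1,\lambda)\to0$ as $\lambda\to0$. If node $j$ has predecessor set $T$, then (\ref{eq:swap}) shows that
\begin{equation}\label{eq:drop}
\Delta_i:=\Psi_\lambda(i,T)-\Psi_\lambda(i,T\cup\{j\})
=\sum_{x\in\{0,1\}^T}\Bigl[\tfrac12J(v_x,v_{x^i})+J(v_x,\lambda v_{x^i})\Bigr]\ge0 .
\end{equation}
The next theorem bounds the cost of connectivity at a node by the average drop in potential.

\begin{theorem}\label{thm:local}
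There is an absolute constant $m_0$ with the following property. Let node $j$ have predecessor set $T$ with $m=|T|\ge m_0$. Let $B\subseteq T$, the integer $k$ and the number $\lambda$ satisfy
\[
|B|\ge m^{2/3},\qquad 1\le k\le m^{3/5},\qquad m^{-1/30}\le\lambda\le1 .
\]
Then $\{0,1\}^T$ has a partition $\mathcal S$ into at most $k$ connected classes with
\[
\ell_j(\mathcal S)\le\bigl(1+m^{-1/40}\bigr)\frac1{|B|}\sum_{i\in B}\Delta_i+\frac{60}{k^2}+m^{-21/20}.
\]
\end{theorem}

\begin{proof}
By keeping the elements with the smallest $\Delta_i$, we may assume that $|B|=n:=\lceil m^{2/3}\rceil$. Put $W=T\setminus B$ and write the vertices of the cube as $x=(x_B,x_W)$. Set
\[
\rho=\frac{4\ln m}{n},\qquad r=\frac{\rho n}{\lambda},\qquad n'=n-kr .
\]
Then $k\rho\le4m^{-1/15}\ln m$ and $kr/n\le4m^{-1/30}\ln m$. For large $m$ we thus have $k\rho\le1$, $|W|\ge m/2$ and $1\le n/n'\le1+m^{-1/40}$. We construct a random coloring of the cube by $\Theta_k$ whose color classes are always connected, and bound its expected cost.

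\medskip\noindent\emph{Step 1: arcs.}
An arc is an ordered pair $(x,y)$ with $y=x^i$ for some $i\in B$. Call it \emph{common} if at least $r$ arcs $(x',y)$ satisfy
\[
q(v_{x'}+\lambda v_y)=q(v_x+\lambda v_y),
\]
and \emph{rare} otherwise. At most $kr$ rare arcs enter any vertex. The color of an arc is
\[
\theta(x,y)=\begin{cases}q(v_x+\lambda v_y)&\text{if $(x,y)$ is common,}\\ q(v_x+v_y)&\text{if $(x,y)$ is rare.}\end{cases}
\]
Call $(x,y)$ \emph{admissible} if the reverse arc $(y,x)$ is common. At least $n'$ admissible arcs leave each vertex, and each cube edge carries at most one arc that is both rare and admissible.

\medskip\noindent\emph{Step 2: selection.}
Independently for each $u\in\{0,1\}^B$, draw a type $\tau(u)$ which equals each element of $\Theta_k$ with probability $\rho$ and is blank otherwise. An admissible arc $(x,y)$ is \emph{open} if $\tau(y_B)=\theta(x,y)$. Every vertex with an open outgoing arc selects one of them uniformly at random.

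The admissible arcs leaving a given vertex are open independently, each with probability $\rho$. By symmetry, any given arc is selected with probability at most $1/n'$. A given vertex selects no arc with probability at most $e^{-\rho n'}\le m^{-2}$.

\medskip\noindent\emph{Step 3: sparse connected sets.}
The cube $\{0,1\}^W$ has a connected dominating set $Z$ of density at most $6/|W|$. Indeed, take a perfect Hamming code on as many coordinates as possible and leave the others free. This is a dominating set of density at most $2/|W|$. As long as it is disconnected, two of its components are at distance at most three and can be joined by adding two vertices. The size is thereby at most tripled, as in \citet{DM}.

Choose distinct points $w_\theta\notin Z$ for $\theta\in\Theta_k$. Translate $Z$ and these points by one uniformly random vector, independent of Step 2, and keep their names. Define
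\[
R_\theta=\{x:\tau(x_B)=\theta,\ x_W\in Z\}\ \cup\ \{x:x_W=w_\theta\}.
\]
These sets are disjoint. Each is connected, since the layer $x_W=w_\theta$ is connected and is adjacent to every connected set $\{u\}\times Z$. Moreover, every vertex with $\tau(x_B)=\theta$ lies in $R_\theta$ or is adjacent to it. A given vertex belongs to some $R_\theta$ with probability at most
\[
6k\rho/|W|+k2^{-|W|}=O(m^{-16/15}\log m).
\]

\medskip\noindent\emph{Step 4: coloring.}
Each vertex $x$ is colored by the first rule that applies.
\begin{enumerate}
\item If $x\in R_\theta$, it gets the color $\theta$.
\item If a selected arc enters $x$, it gets the color $\tau(x_B)$.
\item If $x$ has selected $(x,y)$, it gets the color $\theta(x,y)$.
\item The remaining vertices are colored one at a time, each with the color of an already colored neighbor.
\end{enumerate}
A vertex that gets the color $\theta$ by rule 2 is adjacent to $R_\theta$. Suppose that $x$ is colored by rule 3. Since $y_W=x_W$, the vertex $y$ is in none of the layers given by the points $w_\theta$. Hence $y$ has the color $\tau(y_B)=\theta(x,y)$, by rule 1 or rule 2. Rule 4 preserves connectivity. All color classes are therefore connected.

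\medskip\noindent\emph{Step 5: expected cost.}
By (\ref{eq:grid}) and $\sum_x|v_x|=1$, the vertices colored by rules 1 and 4 have total expected cost $O(m^{-16/15}\log^2m)$. This is at most $m^{-21/20}$ for large $m$. The vertices colored by rule 3 have expected cost at most $\sum c(v_x,\theta(x,y))/n'$, where the sum is over admissible arcs.

Now suppose that $y$ gets the color $\theta$ by rule 2. If some common arc of color $\theta$ enters $y$, then at least $r$ such arcs do. The event requires $\tau(y_B)=\theta$, so its probability is at most $\rho=r\lambda/n$. It is covered by charging $\lambda/n'$ to each of these arcs. If no such common arc exists, then a rare admissible arc of color $\theta$ into $y$ was selected, and we charge $1/n'$ to each arc of that kind.

Since $\lambda c(v,\theta)=c(\lambda v,\theta)$, rules 2 and 3 together have expected cost at most
\[
\frac1{n'}\sum_{(x,y)\text{ common}}\bigl[c(v_x,\theta)+c(\lambda v_y,\theta)\bigr]
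+\frac1{n'}\sum_{\substack{(x,y)\text{ rare and}\\ \text{admissible}}}\bigl[c(v_x,\theta)+c(v_y,\theta)\bigr],
\]
where $\theta=\theta(x,y)$ in each term. By (\ref{eq:merge}) and (\ref{eq:grid}), the brackets exceed $J(v_x,\lambda v_y)$ and $J(v_x,v_y)$, respectively, by at most $15(|v_x|+|v_y|)/k^2$. The second sum uses each cube edge at most once, and $|v_x|+|v_y|$ sums to $2n$ over all arcs. By (\ref{eq:drop}), the displayed expression is at most
\[
\frac n{n'}\Bigl(\frac1n\sum_{i\in B}\Delta_i+\frac{30}{k^2}\Bigr).
\]
Some outcome of the construction has cost at most the expectation, and its color classes form the required partition.
\end{proof}

We now sum over the nodes. For the late nodes we use one fixed set $B$, so that the potentials telescope directly. Within $B$ we use a random order. This device is borrowed from the pinning and correlation rounding arguments of \citet{Montanari} and \citet{RT}.

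\begin{theorem}\label{thm:upper}
Let $b=\lceil d^{2/3}\rceil$. For every $P$ on $\{0,1\}^d$ and every integer $k\ge1$, there is a $b$-ordered LDAG $G$ with $\dim G\le(k+1)d$ and
\[
D(P\|G)\le\frac1b\sum_{i=1}^bI(X_i;X_{V\setminus\{i\}})+\frac{60d}{k^2}+o(1)
\le1+\frac{60d}{k^2}+o(1).
\]
The term $o(1)$ tends to zero as $d\to\infty$, uniformly in $P$ and $k$. The same bound is attained by a $0$-ordered LDAG with $\dim G\le2^b+kd$.
\end{theorem}

\begin{proof}
Let $d$ be large, and put $B=\{1,\ldots,b\}$, $s=\lfloor\log d\rfloor$ and $\lambda=s^{-1/30}$. List $B$ in a uniformly random order, followed by $b+1,\ldots,d$. Let $T_m$ be the set of the first $m$ nodes.

The first $s$ nodes get full tables, which have no loss and fewer than $d$ parameters in total. For the node with predecessor set $T_m$, $s\le m<d$, apply Theorem \ref{thm:local} with the set $T_m\cap B$ and with $k_m=\min(k,\lfloor m^{3/5}\rfloor)$ classes. This is allowed because $\min(m,b)\ge m^{2/3}$. The result is a $b$-ordered LDAG with at most $(k+1)d$ parameters.

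Let $\psi(m)$ be the expectation of $\Psi_\lambda(i,T_m)$, where $i$ is uniform in $T_m\cap B$. The expected average of the $\Delta_i$ at the node following $T_m$ equals $\psi(m)-\psi(m+1)$. For $m\ge b$ this is immediate. For $m<b$ it holds because, conditionally on $T_{m+1}$, a uniform element of $T_m$ is uniform in $T_{m+1}$. By (\ref{eq:chain}), the expected divergence is at most
\[
\bigl(1+s^{-1/40}\bigr)\bigl(\psi(s)-\psi(d)\bigr)+\frac{60d}{k^2}
+\sum_{m\ge s}\Bigl(\frac{60}{\lfloor m^{3/5}\rfloor^2}+m^{-21/20}\Bigr).
\]
The last sum is the tail of a convergent series. By (\ref{eq:potential}),
\[
\psi(s)-\psi(d)\le\frac1b\sum_{i\in B}\bigl[H(X_i)-H(X_i\mid X_{V\setminus\{i\}})\bigr]+\varphi(1,\lambda),
\]
and $\varphi(1,\lambda)=o(1)$. Some order therefore satisfies the claimed bound.

For the last statement, keep the natural order and take $s=b$. The first $b$ nodes then use fewer than $2^b$ parameters, and only the case $m\ge b$ occurs in the telescoping sum.
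\end{proof}

\section{Lower bounds with prescribed and free orders}

To show that the full bit can be lost, we spread the example of Section \ref{sec:prelim} over many nodes. The distribution will look uniform at first. As more variables are observed, nearly all of its mass gradually separates from the uniform background into isolated codewords. We show that each unit of mass costs one bit as it separates.

\begin{theorem}\label{thm:onebit}
For every $\varepsilon<1$ there is a $\delta>0$ such that, for all large $d$, some strictly positive $P$ on $\{0,1\}^d$ has the following property. Every $b$-ordered LDAG with $b\le\delta d$ and $\dim G\le2^{\delta d/2}$ satisfies $D(P\|G)>\varepsilon$.
\end{theorem}

\begin{proof}
\emph{Constants.}
Choose $\eta\in(0,1)$ with $(1-\eta)^3>\varepsilon$. For $w>0$ let
\[
F(w)=J\bigl((\tfrac12+w,\tfrac12),(\tfrac12,\tfrac12)\bigr)>0,\qquad
A(w)=\frac{\varphi(1+w,1)-\varphi(1,1)}{w}.
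\]
By (\ref{eq:swap}) and homogeneity, $F(w)/w=A(w)-A(2w)$. Also $A(w)\to1$ as $w\to0$, and $A(w)\to0$ as $w\to\infty$. We can thus fix a positive integer $a$ with
\begin{equation}\label{eq:onebit}
\sum_{t=-a}^{a-1}\frac{F(2^t)}{2^t}=A(2^{-a})-A(2^a)\ge1-\eta .
\end{equation}
By continuity, we can next fix an integer $g>a$ such that, with $\gamma=2^{-g}$,
\begin{equation}\label{eq:cont}
J(u,v)\ge(1-\eta)F(2^t)
\end{equation}
whenever $-a\le t<a$ and $u,v$ are within $\ell^1$-distance $2\gamma$ of $(\frac12+2^t,\frac12)$ and $(\frac12,\frac12)$, respectively. The constant $\delta$ is chosen last. Error terms refer to $d\to\infty$ with these constants fixed, and are uniform in the other indices.

\medskip\noindent\emph{The distribution.}
Let $N$ be the set of multiples of three in $[\delta d,d/2]$, and put $r_n=\lceil\log n\rceil+3$. For $n\in N$ take a systematic shortened Hamming code of length $n-3$ with $\lceil\log n\rceil$ check bits. Append $111$ to each word, followed by $d-n$ zeros, and call the result $C_n$. It has $2^{n-r_n}$ words, and its first $n-r_n$ coordinates take every value exactly once. Define
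\[
h_n=\gamma2^{-r_n},\qquad\beta_m=\prod_{n\in N,\ n<m}(1-h_n),\qquad
P=\beta_dU+\sum_{n\in N}h_n\beta_nU_n,
\]
where $U$ is uniform on $\{0,1\}^d$ and $U_n$ is uniform on $C_n$. The weights of $U$ and of the components with $n\ge m$ sum to $\beta_m$. In particular, $P$ is a strictly positive distribution. Component $n$ gives each of its words the mass $\gamma\beta_n2^{-n}$. Since $\gamma/(16n)\le h_n\le\gamma/(8n)$,
\[
\sum_{n\in N}h_n\ge\frac{\gamma}{48}\ln\frac1{2\delta}-o(1).
\]
We fix $\delta$ so small that $\beta_d\le\eta$ for large $d$.

\medskip\noindent\emph{The conditional tables.}
Take $n\in N$ and $-a\le t<a$, and put $m=n+g+t$. Then $b\le n<m<d$, so we may take the predecessors of node $m+1$ to be $1,\ldots,m$. Put $\omega_m=\beta_m2^{-m}$. For $z\in\{0,1\}^m$, the vector $v_z/\omega_m$ has three contributions.

First, $U$ and the components with $n'-r_{n'}>m$ are uniform on the first $m+1$ coordinates. They include all but $O(\log d)$ of the components with $n'\ge m$, and each omitted one has weight $O(\beta_m/d)$. They therefore contribute $(1-o(1))(\frac12,\frac12)$.

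Second, each remaining component with $n'>m$ has at most one word beginning with $z$. These components contribute a vector of norm at most $\sum_{n'>m}\gamma2^{m-n'}\le\gamma$.

Third, the components with $n'\le m$ contribute only at the length-$m$ prefixes of their words. All these prefixes are at distance at least three from each other. Within a component this follows from the Hamming code. For $n'<n''\le m$, the coordinates $n''-2,n''-1,n''$ equal $000$ on $C_{n'}$ and $111$ on $C_{n''}$.

Let $x$ be the prefix of a word of $C_n$, and let $y$ be any neighbor of $x$. The word has next coordinate $0$ and mass $\gamma\beta_n2^{-n}=(1+o(1))2^t\omega_m$. Hence $v_x/\omega_m$ and $v_y/\omega_m$ satisfy the conditions of (\ref{eq:cont}), and
\[
J(v_x,v_y)\ge(1-\eta)F(2^t)\,\omega_m .
\]

\medskip\noindent\emph{The loss.}
At most $2^{\delta d/2}=o(|C_n|)$ of these prefixes form singleton classes at node $m+1$. Since the classes are connected, each of the others has a neighbor in its own class. Choose one such neighbor for each prefix. By the distance property, the resulting pairs are disjoint, including those from different $(n,t)$ with the same $m$. The contribution of $(n,t)$ to (\ref{eq:pairs}) is at least
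\[
(1-o(1))\,|C_n|\,(1-\eta)F(2^t)\,\omega_m=(1-o(1))(1-\eta)\,h_n\beta_n\frac{F(2^t)}{2^t}.
\]
We sum over $t$ using (\ref{eq:onebit}), and over $n$ using $\sum h_n\beta_n=1-\beta_d\ge1-\eta$. This gives $D(P\|G)\ge(1-o(1))(1-\eta)^3>\varepsilon$.
\end{proof}

The upper and lower bounds now combine into the threshold.

\begin{theorem}\label{thm:threshold}
Fix $\varepsilon>0$ and let $d\to\infty$.
\begin{enumerate}
\item If $\varepsilon>1$, then $K_b(d,\varepsilon)=\Theta(d^{3/2})$ for $d^{2/3}\le b\le d$, and $K_b(d,\varepsilon)\le2^{O(d^{2/3})}$ for every $b$.
\item If $\varepsilon<1$ and $b=o(d)$, then $K_b(d,\varepsilon)=2^{\Theta(d)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds in the first part follow from Theorem \ref{thm:upper} with $k=\lceil\sqrt{120d/(\varepsilon-1)}\,\rceil$. The lower bound follows from Theorem \ref{thm:graphs}, since LDAGs are partition networks. The second part follows from Theorem \ref{thm:onebit} and $K_b(d,\varepsilon)<2^d$.
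\end{proof}

The codes in Theorem \ref{thm:onebit} were designed for one order. Random codes work for all orders at once. Several of their words may share a neighbor, however, and this weakens the bound.

\begin{theorem}\label{thm:free}
There is a constant $c_0>0$ such that the following holds for all sufficiently large integers $n$ and all $d$ with $\log d\le n\le d/4$. For some strictly positive $P$ on $\{0,1\}^d$, every LDAG with $\dim G\le2^n$ satisfies
\[
D(P\|G)\ge c_0\,\frac{\log\log n}{\log n}.
\]
\end{theorem}

\begin{proof}
Put $g=\lceil\log n\rceil+12$ and $\sigma=2^{-g}$, so that $2^{-13}\le n\sigma\le2^{-12}$. Let $\Lambda$ be the least integer with $\Lambda!\ge40n$. Then $\Lambda=O(\log n/\log\log n)$. For each $t=2n,\ldots,3n-1$, draw $2^t$ uniform points of $\{0,1\}^d$, all draws being independent. Call them generation $t$, and give each the mass $\sigma2^{-t}$. Spread the remaining mass $\beta=1-n\sigma\ge0.99$ uniformly. This defines $P$.

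Fix $t$, a set $T$ of size $m=t+g<4n$, and a node $j\notin T$. Project the points to $\{0,1\}^T$, and measure mass in units of $2^{-m}$. A point of generation $t'$ has mass $2^{t-t'}$, and the expected number of such points at a given vertex is $\sigma2^{t'-t}$. Call the point \emph{heavy} if $t'\le t$ and \emph{light} otherwise. At a given vertex the expected number of heavy points is at most $2\sigma$. The total light mass there has mean at most $2^{-12}$ and variance at most $\sigma$. By Chebyshev's inequality it exceeds $1/8$ with probability at most $65\sigma$.

Call a vertex $x$ \emph{good} if the following conditions hold.
\begin{enumerate}
\item Exactly one heavy point lies at $x$ or at its neighbors. It lies at $x$ and is of generation $t$.
\item The light mass is at most $1/8$ at $x$ and at each of its neighbors.
\item Each neighbor of $x$ is adjacent to at most $\Lambda$ points of generation $t$.
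\end{enumerate}
Given that a specified point of generation $t$ lies at $x$, one of the conditions fails with probability at most
\[
67\sigma(m+1)+m\,\frac{(m\sigma)^\Lambda}{\Lambda!}<\frac14 .
\]
The expected number of good vertices is therefore at least $\frac34\,2^t$.

We use the inequality of \citet{McDiarmid}: if changing one of $M$ independent inputs changes a function by at most $L$, then the function falls below its mean by $s$ or more with probability at most $\exp(-2s^2/(ML^2))$. Here $M<2^{3n}$. Goodness depends only on the points within distance two, so we may take $L=2(m+1)^2\le32n^2$. The probability of having fewer than $2^{t-1}$ good vertices is thus at most $\exp(-2^{n-13}/n^4)$. There are at most $nd^{4n}\le n2^{4n^2}$ choices of $(t,T,j)$. For large $n$ we can therefore fix $P$ so that every choice has at least $2^{t-1}$ good vertices.

Let $x$ be good and let $y$ be a neighbor of $x$. Consider the value of $X_j$ at the heavy point lying at $x$. Its conditional probabilities given $x$ and given $y$ are, respectively, at least and at most
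\[
\frac{\beta/2+1}{\beta+9/8}>0.70\qquad\text{and}\qquad\frac{\beta/2+1/8}{\beta+1/8}<0.56 .
\]
Both vertices have probability at least $0.99\cdot2^{-m}$. By (\ref{eq:merge}) and Pinsker's inequality, $J(v_x,v_y)\ge2^{-m}/100$.

Now take any LDAG with at most $2^n$ parameters and a topological order for it. For each $t$, consider the node with $m=t+g$ predecessors. At least $2^{t-1}-2^n\ge2^{t-2}$ good vertices have a neighbor in their own class, and we let each choose one. A chosen neighbor is not good, by condition 1, and is chosen at most $\Lambda$ times, by condition 3. This yields at least $2^{t-2}/\Lambda$ disjoint pairs. By (\ref{eq:pairs}), the loss at the node is at least $\sigma/(400\Lambda)$. Summing over the $n$ values of $t$ gives $D(P\|G)\ge2^{-13}/(400\Lambda)$.
\end{proof}

With $n=\lfloor d/4\rfloor$, the theorem shows that an error of $1/\log d$ requires $2^{\Omega(d)}$ parameters from an LDAG, whatever its order. Decision graphs reach that error with $O(d^{3/2}\sqrt{\log d})$ parameters by Theorem \ref{thm:graphs}. More generally, there is a constant $c_1>0$ such that, for small $\varepsilon$ and large $d$,
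\[
\log K_d(d,\varepsilon)\ge\Bigl\lfloor\min\bigl\{d/4,\ (1/\varepsilon)^{c_1/\varepsilon}\bigr\}\Bigr\rfloor .
\]
This follows by taking $n$ equal to the right-hand side. If that value is below $\log d$, the bound follows instead from $\dim G\ge d$.

\section{Discussion}

We have measured the position of LDAGs between CPT-trees and decision graphs. At any fixed error above one bit, LDAGs and decision graphs both need $\Theta(d^{3/2})$ parameters, while CPT-trees need exponentially many. Below one bit, and with the order essentially prescribed, LDAGs need exponentially many as well. The constant has a simple source. Merging configurations across direction $i$ discards information about $X_i$, and all later nodes together can reveal at most one bit about that variable.

The results count free parameters and not the size of the labels, which can be exponential in our construction. They do not provide a compact encoding or fast inference, and the error terms decay slowly. They do bear on model selection. Applied to an empirical distribution, Theorem \ref{thm:upper} shows that for large $d$ any data set, including pure noise, is fitted by an LDAG with $O(d^{3/2})$ parameters to within little more than one bit per observation of the saturated log-likelihood. This supports the decision of \citet{PNKC} to penalize the labeling itself, and agrees with the overfitting reported for unrestricted partitions by \citet{Leonelli}.

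Three questions remain open. With a completely free order, we do not know whether polynomially many parameters suffice for every fixed $\varepsilon>0$. With a fully prescribed order and $\varepsilon>1$, our upper bound is subexponential, and we do not know whether it can be made polynomial. Finally, for variables with more than two values a label merges a whole line of configurations, and the construction of Section 3 does not apply as it stands. It would be interesting to know whether the threshold for $r$-valued variables is $\log r$.

\end{document}
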